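# The Minimax Rate of Semantic Entropy Is Not Monotone in the Spread of a Weak Judge's Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak pairwise judge allows semantic entropy to be estimated at one minimax rate when it recognizes all $K$ meanings equally well, and at a much slower one when its sensitivity depends on the meaning. We determine the transition between the two. Two of $n$ answers are declared equivalent with probability $q+\Delta w_c$ if both have meaning $c$, and with probability $q$ otherwise. Here $K\ge3$ is fixed, $q$ is bounded away from $0$ and $1$, and both $n\Delta^2$ and the spread $\eta=\max w/\min w-1$ are below small constants.

For a known profile $w$ satisfying a separation condition, which holds along almost every direction away from homogeneity, we find the minimax squared risk uniformly in $(n,\Delta,\eta)$. The bounds match up to constant factors and the constants in $K-1$ exponentials. The risk is not monotone in $\eta$. Let $N_v=n^v\Delta^{2v-2}$ and $\Delta=n^{-\beta}$ with $1/2<\beta<(2K-1)/(4K-4)$. The risk has the homogeneous order for $\eta\le N_K^{-1/2}$, grows as $\eta^{2/(K-1)}$ up to $\eta=N_{K+1}^{-1/2}$, and then falls by a power of $n$ back to the homogeneous order. When the profile is only known to lie in $[(1+\eta)^{-1},1]^K$, we find the exact order of the risk without any separation condition. It has no jumps and a floor of order $\eta^4$. The lower bounds come from Gauss–Radau quadrature, and the upper bounds from an entropy modulus that is uniform in $\eta$.

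## 1 Introduction

Semantic entropy scores a prompt by the entropy of the meanings of a language model's answers (Kuhn et al., 2023; Farquhar et al., 2024). The meanings are seen only through a judge that compares answers in pairs. For a weak judge with signal $\Delta$, two minimax rates are known, both on polynomial windows $n\Delta^2\le n^{-\kappa}$. With $N_v:=n^v\Delta^{2v-2}$, a homogeneous judge gives squared risk of order $\min\{1,N_K^{-1/(K-1)}\}$ (Yu and Liu, 2026b). Almost every fixed, known sensitivity profile gives $\min\{1,N_{2K-1}^{-1/(2K-1)}\}$ (Yu and Liu, 2026a).

The first rate needs exact homogeneity, and the constants of the second degenerate as the profile approaches a constant. Neither says how homogeneous a judge must be to earn the faster rate. Yu and Liu (2026a) list this transition, and the assumption that the profile is known, among the limitations of their result.

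We determine the transition for known and unknown profiles, when $n\Delta^2$ and the spread $\eta$ are below small constants and $q$ is bounded away from $0$ and $1$. For a known profile the upper bound also needs a separation condition. The risk does not simply interpolate between the two rates. In Table 1, a judge with spread $n^{-0.2}$ has risk of order $n^{-0.2}$, while a *less* homogeneous judge, with spread $n^{-0.19}$, has the homogeneous risk $n^{-0.3}$.

**Table 1.** The exponent $e$ in the minimax squared risk $n^{-e+o(1)}$ for $K=3$, $\Delta=n^{-3/5}$ and spread $\eta=n^{-\alpha}$ along any fixed direction. The homogeneous exponent is $0.3$ and the fixed-profile exponent is $0.04$.

| $\alpha$ | $(0,0.1]$ | $[0.1,0.15]$ | $[0.15,0.2)$ | $[0.2,0.3]$ | $[0.3,\infty)$ |
|---|---|---|---|---|---|
| known profile (Theorem 1) | $0.04+1.6\alpha$ | $2\alpha$ | $0.3$ | $\alpha$ | $0.3$ |
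| unknown profile (Theorem 2) | $2\alpha$ | $0.2$ | $0.2$ | $\alpha$ | $0.3$ |

### 1.1 Why the Rate Jumps

The verdicts reveal the $v$-th moment $S_v$ of a measure with mass $1/w_c$ at the location $w_c\theta_c$, with accuracy $N_v^{-1/2}$. Take $K=3$, and let the meaning of mass $1+\eta$ be dominant and the other two rare. Now make the meaning of mass $1$ dominant instead. The moments change by order $\eta$. Moving the dominant location by about $\eta/3$ and rearranging the rare meanings on the scale $\sqrt\eta$ restores $S_1,S_2,S_3$, but changes the entropy by order $\sqrt\eta$.

This pair cannot be shrunk, because the mass of the dominant meaning is one of finitely many known numbers. It defeats every estimator while $\eta\lesssim N_4^{-1/2}$, and stops mattering once $S_4$ separates it. In general there is one such pair for each number $j\le K-1$ of rare meanings. Its entropy gap is $\eta^{1/j}$, with a logarithm if $j=1$, and it matches all moments below order $2K-j$.

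### 1.2 Contributions

1. The minimax risk for a known, separated profile, uniformly in small spreads (Theorem 1). The lower bound holds for every profile of small spread. The result locates the jumps and the spreads that retain the homogeneous rate (Corollaries 1–3).
2. The minimax risk for an unknown, nearly homogeneous profile (Theorem 2).
3. An entropy modulus that is uniform in the spread (Theorem 3), and pairs of distributions that attain each of its terms (Proposition 1).

### 1.3 Organization

Sections 2 and 3 give the model and the results. Sections 4 and 5 derive the upper and lower bounds from four statements, which are proved in Appendices A–D. Section 6 covers earlier work and Section 7 the limitations. Appendix E proves the corollaries.

## 2 Setup

### 2.1 Model

We use the model of Yu and Liu (2026a). The meanings $Z_1,\dots,Z_n$ are i.i.d. from $\theta$ in the probability simplex $\Theta_K$, with $K\ge3$. Given the meanings, the verdicts are independent and
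$$A_{ij}\sim\mathrm{Bern}(q+\Delta g_{ij}),\qquad g_{ij}:=w_{Z_i}\mathbf 1\{Z_i=Z_j\},\qquad i<j .$$
The target is $H(\theta)=\sum_ch(\theta_c)$, where $h(x):=-x\log x$. The numbers $q$ and $\Delta$ are known.

Call $a_c:=1/w_c$ the *mass* of meaning $c$, and put $\mathcal A_\eta:=[1,1+\eta]^K$. A profile has *spread* $\eta$ if $\min_ca_c=1$ and $\max_ca_c=1+\eta$. Rescaling $\Delta$ brings every profile to this form. The minimax risks for a known and for an unknown profile are
$$R_n^*(w):=\inf_{\widehat H}\sup_{\theta\in\Theta_K}\mathbb E(\widehat H-H(\theta))^2,\qquad 
\bar R_n(\eta):=\inf_{\widehat H}\sup_{\theta\in\Theta_K,\ a\in\mathcal A_\eta}\mathbb E(\widehat H-H(\theta))^2 .$$
Write $\delta:=n\Delta^2$, $N_v:=n\delta^{v-1}$ and $m:=2K-1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and, where these appear, on $q_0$ and $\sigma$. They never depend on $\eta$.

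### 2.2 Weighted Tree Moments

Call $u_c:=\theta_c/a_c\in[0,1]$ the *location* of meaning $c$. The product of the $g_{ij}$ along any tree on $v$ answers has mean
$$S_v:=\sum_ca_cu_c^v=\sum_c\theta_cu_c^{v-1}\in[0,1],\qquad S_1=1 .$$
Primes denote the same quantities for a second parameter $(\theta',a')$.

### 2.3 Separation

**Condition 1 ($\sigma$-Separation).** Whenever $I,J\subseteq[K]$ have equal size, either the multisets $(a_c)_{c\in I}$ and $(a_c)_{c\in J}$ coincide, or $|\sum_Ia_c-\sum_Ja_c|\ge\sigma\eta$.

For $a=\mathbf 1+\eta f$ with $\min f=0$ and $\max f=1$, this is a condition on the direction $f$ alone. It holds with some $\sigma>0$ for almost every $f$, for every $f$ when $K=3$, and for every $f$ with only two values. Ties are allowed.

## 3 Main Results

For $1\le j\le K-1$ put
$$d_j:=2K-2-j,\qquad \phi_1:=\eta\log(1/\eta),\qquad \phi_j:=\eta^{1/j}\ \ (j\ge2),$$
and let $\psi_d(x):=\min\{1,x^{-1/d}\}$. Define
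$$\Psi(b):=\psi_{K-1}(N_K)+\eta^2\psi_m(\eta^2N_{2K-1})+\sum_{j=1}^{K-1}\phi_j^2\Big[\psi_{d_j}(\eta^2N_{2K-1-j})+e^{-b\eta^2N_{2K-j}}\Big].$$

**Theorem 1 (Known Profile).** Fix $K\ge3$ and $q_0\in(0,1/2]$. There are $\eta_0,c_1,b_L>0$, depending only on $(K,q_0)$, with the following property. Let
$$n\ge8K,\qquad q\in[q_0,1-q_0],\qquad 0<n\Delta^2\le c_1,\qquad 0<\eta\le\eta_0,\tag{1}$$
and let $w$ have spread $\eta$.

(i) If Condition 1 holds, then $R_n^*(w)\lesssim\Psi(b_U)$, where $b_U>0$ depends only on $(K,\sigma)$.

(ii) With or without Condition 1, $R_n^*(w)\gtrsim\Psi(b_L)$.

**Theorem 2 (Unknown Profile).** Under (1),
$$\bar R_n(\eta)\asymp\psi_{K-1}(N_K)+\eta^4+\eta^2\psi_m(\eta^2N_{2K})+\sum_{j=1}^{K-1}\phi_j^2\,\psi_{d_j}(\eta^2N_{2K-j}).$$

### 3.1 The Two Known Rates

As $\eta\to0$ with $n$ and $\Delta$ fixed, both formulas reduce to the homogeneous rate $\psi_{K-1}(N_K)$. For fixed $\eta$, $\Psi$ is of the order $\psi_m(N_m)$ found by Yu and Liu (2026a), with constants that now depend on $\eta$.

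The consistency threshold does not interpolate at all. Along any sequence satisfying (1) with $\eta\to0$, however slowly, either risk tends to zero if and only if $N_K\to\infty$. This follows from Theorem 1(ii) and Theorem 2, since $R_n^*(w)\le\bar R_n(\eta)$.

Not knowing the profile has two costs. Each $N_v$ in the terms that involve $\eta$ becomes $N_{v+1}$, which absorbs the exponentials. There is also a floor $\eta^4$, so for fixed $\eta$ no statistic, cyclic or not, is consistent under (1).

### 3.2 Jumps

In the corollaries, $q\in[q_0,1-q_0]$, $\eta=n^{-\alpha}$ with $\alpha>0$, and $a=\mathbf 1+\eta f$ for a fixed direction $f$ satisfying Condition 1. Orders are taken as $n\to\infty$ with the exponents fixed. For $\Delta=n^{-\beta}$ we have $N_v=n^{\kappa_v}$, where $\kappa_v:=1-(v-1)(2\beta-1)$.

**Corollary 1 (The Homogeneous Rate Is Lost and Regained).** Let $1/2<\beta<(2K-1)/(4K-4)$. Then $\kappa_\circ:=\frac{K-2}{K-1}\kappa_K<\kappa_{K+1}<\kappa_K$, and for $2\alpha>\kappa_\circ$,
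$$R_n^*(w)\asymp\begin{cases}\eta^{2/(K-1)}&\text{if }\kappa_{K+1}\le2\alpha\le\kappa_K,\\ N_K^{-1/(K-1)}&\text{otherwise.}\end{cases}$$
For $\kappa_\circ<2\alpha<\kappa_{K+1}$, an unknown profile gives the larger risk $\bar R_n(\eta)\asymp N_{K+1}^{-1/(K-1)}$.

**Corollary 2 (Further Jumps).** Let $2\le j\le K-1$, and let $\beta$ lie in the nonempty interval where $0<\kappa_{2K-j}<j(2\beta-1)/(2K)$. The decay exponent of $R_n^*(w)$ is at most $\kappa_{2K-j}/j$ at $2\alpha=\kappa_{2K-j}$, and its limit from smaller $\alpha$ is strictly larger.

### 3.3 How Much Spread Is Free

**Corollary 3 (Tolerated Spread).** Let $n\Delta^2$ be a fixed number in $(0,c_1]$. Each of $R_n^*(w)$ and $\bar R_n(\eta)$ has the homogeneous order $n^{-1/(K-1)}$ if and only if $\alpha\ge\alpha_K$, where
$$\alpha_3=\frac3{16},\qquad \alpha_K=\frac{K-2}{4K-4}\quad(K\ge4).$$

Treating the spread as a bias of order $\eta$ in the moments would require $\alpha\ge1/2$. The true requirement is below $1/4$ for every $K$.

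## 4 The Upper Bound

We project estimated moments onto the model, as Yu and Liu (2026a) do. The jumps require tail bounds on the moments rather than variances.

**Lemma 1 (Moment Statistics).** Let $n\ge8K$, $\delta\le1$ and $q+\Delta\le1$. There are statistics $\widehat S_2,\dots,\widehat S_{2K}$, not depending on $w$, such that $\Xi:=\max_v\sqrt{N_v}\,|\widehat S_v-S_v|$ satisfies $\mathbb P(\Xi>x)\le Ce^{-cx^2}$ for all $x\ge0$, $\theta\in\Theta_K$ and $w\in(0,1]^K$. The constants depend only on $K$.

For $\epsilon>0$ write $[\epsilon]_d:=\min\{1,\epsilon/\eta\}^{1/d}$.

**Theorem 3 (Uniform Entropy Modulus).** Let $0<\eta\le1/(2K)$ and $0<\epsilon_2\le\dots\le\epsilon_{2K}$. Let $(\theta,a)$ and $(\theta',a')$ in $\Theta_K\times\mathcal A_\eta$ satisfy $|S_v-S_v'|\le\epsilon_v$ for $2\le v\le2K$.

(a) If $a=a'$ satisfies Condition 1, then for some $C_*=C_*(K,\sigma)$,
$$|H(\theta)-H(\theta')|\lesssim\epsilon_K^{\frac1{K-1}}+\eta[\epsilon_{2K-1}]_m+\sum_{j=1}^{K-1}\phi_j\Big([\epsilon_{2K-1-j}]_{d_j}+\mathbf 1\{\eta\le C_*\epsilon_{2K-j}\}\Big).$$

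(b) In general,
$$|H(\theta)-H(\theta')|\lesssim\epsilon_K^{\frac1{K-1}}+\eta^2+\eta[\epsilon_{2K}]_m+\sum_{j=1}^{K-1}\phi_j[\epsilon_{2K-j}]_{d_j}.$$

*Proof idea* (Appendix A). The difference of the two tail mass functions is at least $1/2$ in size on $K$ intervals, and $O(\eta)$ on the gaps between them. A polynomial can follow its sign across a gap at the price of one more moment. Alternatively, the gap can be ignored at a price proportional to $\eta$. We ignore the gaps near zero and follow most of the others, cutting at the first large jump between consecutive locations.

*Proof of the upper bounds in Theorems 1 and 2.* Let $(\widehat\theta,\widehat a)$ be a measurable minimizer of $\max_v\sqrt{N_v}\,|S_v-\widehat S_v|$. The minimum is over $\Theta_K\times\{a\}$ for Theorem 1 and over $\Theta_K\times\mathcal A_\eta$ for Theorem 2. Put $\widehat H:=H(\widehat\theta)$ and $\zeta:=\max\{1,2\Xi\}$.

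The minimizer and the truth satisfy the hypothesis of Theorem 3 with $\epsilon_v=\zeta N_v^{-1/2}$, which is nondecreasing in $v$. Every term other than the indicators is at most $\zeta$ times its value at $\zeta=1$, and $\mathbb E\zeta^2\lesssim1$. By Lemma 1, the $j$-th indicator has mean $O(e^{-b_U\eta^2N_{2K-j}})$. Finally, $[N_v^{-1/2}]_d^2=\psi_d(\eta^2N_v)$, and the loss never exceeds $\log^2K$. ∎

## 5 The Lower Bound

### 5.1 Two Points

Given $L\ge1$, say that a pair of parameters has *type* $(V,\epsilon,\omega)$ if
$$S_v=S'_v\ \ (v<V),\qquad |S_v-S'_v|\le L^v\epsilon\ \ (\text{all }v),\qquad |H(\theta)-H(\theta')|\ge\omega/L .$$

**Lemma 2 (Testing Bound).** Let $q\in[q_0,1-q_0]$ and $2\le V\le2K$. There are $c_1,C>0$, depending only on $(K,L,q_0)$, such that the following holds for $\delta\le c_1$. If a pair with profiles in $(0,1]^K$ has type $(V,\epsilon,\omega)$, then every estimator has squared risk at least $C^{-1}\omega^2e^{-CN_V\epsilon^2}$ at one of its two members.

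### 5.2 Least-Favorable Pairs

**Proposition 1.** There are $L,\eta_0,s_0$, depending only on $K$, such that the following pairs exist whenever $0<\eta\le\eta_0$ and $0<s\le s_0$. Pairs P1–P4 exist with $a'=a$ for every $a$ of spread $\eta$. Pairs P5–P7 exist with some $a,a'\in\mathcal A_\eta$.

| pair | range | $V$ | $\epsilon$ | $\omega$ |
|---|---|---|---|---|
| P1 | | $K$ | $s^{K-1}$ | $s$ |
| P2 | $1\le j\le K-1$ | $2K-j$ | $\eta$ | $\phi_j$ |
| P3 | $1\le j\le K-2$ | $2K-1-j$ | $\eta s^{d_j}$ | $s\phi_j$ |
| P4 | | $2K-1$ | $\eta s^m$ | $\eta s$ |
| P5 | $1\le j\le K-2$ | $2K-j$ | $\eta s^{d_j}$ | $s\phi_j$ |
| P6 | $s\ge\eta$ | $2K$ | $\eta s^m$ | $\eta s$ |
| P7 | | $2K$ | $0$ | $\eta^2$ |

Pair P2 is the exchange of Section 1.1. Its common meanings sit near the nodes of a Gauss–Radau rule for the weight $x^j$, and their displacements are set by the quadrature weights. Pairs P3 and P5 shrink this configuration toward zero and add a dominant meaning. Pair P4 shrinks it toward the center of the simplex.

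*Proof of the lower bounds in Theorems 1 and 2.* It suffices to bound the risk below by each term separately. For pairs with an amplitude, take the largest $s\le s_0$ with $N_V\epsilon^2\le1$ and apply Lemma 2.

For Theorem 1, P1 gives the first term, P4 the second, and P2 the exponentials. P3 gives the remaining terms with $j\le K-2$. The remaining term with $j=K-1$ equals $\min\{\eta^2,1/N_K\}^{1/(K-1)}$, which is at most the first term.

For Theorem 2, P1 and P7 give the first two terms. P6 gives the third, unless the chosen $s$ is below $\eta$, in which case that term is $O(\eta^4)$. P5 gives the terms with $j\le K-2$. The term with $j=K-1$ equals $\min\{\eta^2,1/N_{K+1}\}^{1/(K-1)}$. It follows from P2 for a profile of spread $\min\{\eta,N_{K+1}^{-1/2}\}$. ∎

## 6 Related Work

### 6.1 Semantic Entropy from Weak Judges

The model, the weighted moments and the projection estimator are those of Yu and Liu (2026a). Their modulus has a constant that blows up as the spread vanishes. Their least-favorable pair near the point $\theta\propto1/w$ is the fixed-profile counterpart of P4.

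Yu and Liu (2026b) show that, for a homogeneous judge, $j\ge2$ rare meanings give the modulus $x^{1/j}$ and one rare meaning gives $x\log(1/x)$. From that paper we take the idea of moving the constant term of a polynomial, and the integral formula for the entropy, due to Jozsa and Mitchison (2015). Pair P1 is a perturbation of their vertex family.

For three meanings and fixed pair-dependent channels, Liu et al. (2026a) find isolated pairs that contribute $e^{-\Theta(N_5)}$ and produce a jump in $\beta$. Our exponentials arise in the same way, but from pairs that exist for every nonconstant, nearly homogeneous profile and every $K\ge3$. Liu et al. (2026b) treat a different nuisance, an unknown additive propensity of each answer. None of these results is uniform as the judge approaches a homogeneous one.

### 6.2 Moment Comparison

Sign-preserving polynomials were used for mixtures by Moitra and Valiant (2010) and Wu and Yang (2020), and the exponent $1/(2K-1)$ appears in Heinrich and Kahn (2018). We add the choice of which sign changes to follow, made according to the scales of the atoms.

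### 6.3 Statistical Tools

Lemma 1 uses the multi-level median-of-means construction of Devroye et al. (2016). Lemma 2 applies the comparison with an erasure channel that underlies information percolation (Polyanskiy and Wu, 2020). It replaces the score expansion of Yu and Liu (2026a), which needs a path between the two hypotheses. Both lemmas are proved in full below.

## 7 Conclusion

For a known, separated, nearly homogeneous profile, a larger spread can make entropy estimation polynomially easier. A spread too small for the verdicts to resolve acts as a bias, and rare meanings amplify that bias to $\eta^{1/j}$. Once the spread can be resolved, the pair responsible no longer confuses the estimator.

### 7.1 Limitations

The theorems require $K$ fixed and both $\eta$ and $n\Delta^2$ below constants that we do not evaluate. The constants $b_L$ and $b_U$ differ, so the exponential terms match only up to the constant in the exponent. We make no claim about computation.

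Condition 1 cannot simply be dropped from Theorem 1(i). For $K=4$ and $a=(1,1+\eta/2,1+\eta/2,1+\eta)$, the distributions $(1,0,0,1+\eta)/(2+\eta)$ and $(0,\frac12,\frac12,0)$ share every $S_v$ but have different entropies. By Lemma 2 the risk then does not tend to zero for fixed $\eta$.

### 7.2 Outlook

When the subset sums of the masses differ on several scales, we expect each scale to create its own jumps. Theorem 1(ii) and Theorem 2 bound the risk of such profiles from both sides, but do not determine it.

# Appendix

## A The Uniform Entropy Modulus

This appendix proves both cases of Theorem 3 together. Integrals in $x$ are over $[0,1)$ unless limits are shown.

### A.1 Cores and Gaps

Let $I(x):=\{c:u_c>x\}$ and $I'(x):=\{c:u_c'>x\}$, and define
$$G(x):=\sum_{I(x)}a_c-\sum_{I'(x)}a'_c,\qquad \Lambda(x):=\sum_{I(x)}a_c\log a_c-\sum_{I'(x)}a'_c\log a'_c,\qquad R(t):=\int\frac{G(x)}{x+t}\,dx .$$
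Then $\int x^{v-1}G=(S_v-S_v')/v$, and in particular $\int G=0$. We have $h(a_cu_c)=-a_c\int_0^{u_c}(1+\log x+\log a_c)\,dx$ and $\log x=\int_0^\infty(\frac1{1+t}-\frac1{x+t})\,dt$. Therefore
$$H(\theta)-H(\theta')=\int_0^\infty R(t)\,dt-\int\Lambda .\tag{2}$$

Sort the two location vectors as $x_1\le\dots\le x_K$ and $y_1\le\dots\le y_K$. Set $l_0=r_0=0$, $l_{K+1}=1$, and
$$l_i:=\min\{x_i,y_i\},\qquad r_i:=\min\{\max\{x_i,y_i\},\,l_{i+1}\}\qquad(1\le i\le K).$$
Note that $l_K\ge1/(2K)$. The *cores* $[l_i,r_i)$, $1\le i\le K$, and the *gaps* $\Gamma_i:=[r_i,l_{i+1})$, $0\le i\le K$, partition $[0,1)$. Some of them may be empty.

On core $i$, the same one of the sets $I(x),I'(x)$ has at least $K-i+1$ elements throughout, and the other has at most $K-i$. So $G$ has constant sign there and $|G|\ge1/2$.

On $\Gamma_i$ both sets are constant and have size $K-i$. So $G$ equals a constant $g_i$ with $|g_i|\le K\eta\le1/2$, and $g_K=0$. Put $g_i:=0$ if $\Gamma_i$ is empty. It follows that
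$$|G|\ge|g_i|\quad\text{on }[l_i,l_{i+1}).\tag{3}$$
In case (a), $g_0=0$, and on each gap either $g_i=0=\Lambda$ or $|g_i|\ge\sigma\eta$.

### A.2 Three Lemmas

For $\mathcal S\subseteq\{0,\dots,K-1\}$, list the $K$ cores and the gaps indexed by $\mathcal S$ from left to right. The *nodes* of $\mathcal S$ are the left endpoints of all these pieces except the first, with multiplicity. They are $l_2,\dots,l_K$, the $r_i$ with $i\in\mathcal S\setminus\{0\}$, and also $l_1$ if $0\in\mathcal S$. There are $K-1+|\mathcal S|$ of them. With products over the nodes $\tau$, put
$$P_{\mathcal S}(x):=\prod_\tau(x-\tau),\qquad \Pi_{\mathcal S}(x):=\prod_\tau(x+\tau),\qquad E_{\mathcal S}:=\epsilon_{K+|\mathcal S|}+\sum_{i\notin\mathcal S}|g_i|\,|\Gamma_i|\,\Pi_{\mathcal S}(l_{i+1}).$$

**Lemma 3 (Following the Sign).** With constants depending only on $K$, $\int|GP_{\mathcal S}|\lesssim E_{\mathcal S}$. Moreover, if $l_{i+1}\ge2l_i$, then
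$$|g_i|\,l_{i+1}\Pi_{\mathcal S}(l_{i+1})\le C_0E_{\mathcal S},\qquad C_0=C_0(K).\tag{4}$$

*Proof.* Give each listed piece the sign of $G$ on it, choosing arbitrarily if the piece is empty or $G$ vanishes there. In $P_{\mathcal S}$, replace $x-\tau$ by $x+\tau$ at every node whose two neighboring pieces have the same sign. With a suitable overall sign, the resulting polynomial $\widetilde P$ satisfies $G\widetilde P\ge0$ on all listed pieces, and $|P_{\mathcal S}|\le|\widetilde P|\le\Pi_{\mathcal S}$ on $[0,1]$. Its coefficients are bounded and its degree is $K-1+|\mathcal S|$, so $|\int G\widetilde P|\lesssim\epsilon_{K+|\mathcal S|}$. Hence
$$\int|GP_{\mathcal S}|\le\int G\widetilde P+2\sum_{i\notin\mathcal S}\int_{\Gamma_i}|G|\,\Pi_{\mathcal S}\lesssim E_{\mathcal S}.$$

For (4), let $z=l_{i+1}$ and remove from $[z/2,z)$ all points within $z/(16K)$ of a node. A set of measure at least $z/4$ remains. On it, $z+\tau\le2z+|x-\tau|\le(32K+1)|x-\tau|$ for every node $\tau$. Now apply (3). ∎

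Let $\Omega_0:=\eta[\epsilon_{2K-1}]_m$ in case (a) and $\Omega_0:=\eta^2+\eta[\epsilon_{2K}]_m$ in case (b). Let
$$\chi(t):=|g_0|\log(1+l_1/t)\,\frac{l_2}{t+l_2}.$$

**Lemma 4 (Gaps and Labels).** $\sum_i|g_i||\Gamma_i|+\int|\Lambda|+\int_0^\infty\chi\lesssim\Omega_0$.

*Proof.* Let $\epsilon_*:=\epsilon_{2K-1}$ in case (a) and $\epsilon_*:=\epsilon_{2K}$ in case (b). We first find $\mathcal S$ with $|\mathcal S|=K-1$ and $E_{\mathcal S}\lesssim\epsilon_*$.

In case (a), take $\mathcal S=\{1,\dots,K-1\}$ and recall that $g_0=0$. In case (b), let $k$ be the largest index in $\mathcal F:=\{0,\dots,K-1\}$ with $l_{k+1}\ge2l_k$. Then $l_{k+1}\ge2^{-K}l_K\gtrsim1$, so (4) for $\mathcal F$ gives $|g_k|\lesssim\epsilon_{2K}$. Take $\mathcal S=\mathcal F\setminus\{k\}$.

The polynomial $P_{\mathcal S}$ has degree $m-1$. On at least half of any set of measure $z$, every node is at distance at least $z/(8K)$. So if $|G|\ge g$ on a set of measure $z$, Lemma 3 gives $gz^m\lesssim\epsilon_*$. We also have the elementary implication
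$$g\le K\eta,\quad z\le1,\quad gz^m\lesssim\epsilon_*\quad\Longrightarrow\quad gz\lesssim\eta[\epsilon_*]_m .\tag{5}$$
This bounds each $|g_i||\Gamma_i|$, and also $\eta$ times the total length of the cores.

On the cores, $|\Lambda|\lesssim\eta$. On $\Gamma_i$ we have $\Lambda=g_i+O(\eta^2)$, because $a\log a=a-1+O(\eta^2)$ and $|I|=|I'|$. In case (a) this improves to $|\Lambda|\lesssim|g_i|$, by the last sentence of A.1. The bound on $\int|\Lambda|$ follows.

In case (a), $\chi=0$. In case (b), the inequality $\log(1+y)\le\frac32y^{2/3}$ gives $\int_0^\infty\chi\lesssim|g_0|z$ with $z:=l_1^{2/3}l_2^{1/3}$. Since $m\ge5$, we have $z^m\le l_1^3l_2^{m-3}\lesssim l_1\Pi_{\mathcal F}(l_1)$. So (4) with $i=0$ gives $|g_0|z^m\lesssim\epsilon_{2K}$, and (5) applies. ∎

**Lemma 5 (From Polynomials to Entropy).** For $\mathcal S\subseteq\{1,\dots,K-1\}$ and $0<t_0\le1/2$,
$$|H(\theta)-H(\theta')|\lesssim t_0+\Omega_0+\int_{t_0}^1\frac{E_{\mathcal S}}{(t+l_1)\Pi_{\mathcal S}(t)}\,dt .$$

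*Proof.* Drop the subscript $\mathcal S$, and let $d\ge2$ be the degree of $P$. We have $|P(-t)|=\Pi(t)$ and
$$P(-t)R(t)=\int\frac{G(x)P(x)}{x+t}\,dx-\int G(x)\frac{P(x)-P(-t)}{x+t}\,dx .$$
The last quotient is a polynomial in $x$ of degree $d-1$ whose nonconstant coefficients are $O((1+t)^{d-2})$. Since $\int G=0$, the last integral is $O(E(1+t)^{d-2})$.

For $t\ge1$, Lemma 3 now gives $|R(t)|\lesssim E/t^2$. So $\int_1^\infty|R|\lesssim E$, which is at most a constant times the integral in the statement.

For $t\le1$, split the first integral at $l_1$. On $[0,l_1)$ we have $|P|\le\Pi(0)$, and $\Pi(0)/\Pi(t)\le l_2/(t+l_2)$. Hence
$$|R(t)|\lesssim J(t):=\frac E{(t+l_1)\Pi(t)}+\chi(t),$$
and $J$ is nonincreasing. For $t\le2t_0$ we have $|R(t)-R(2t_0)|\le\|G\|_\infty\log(2t_0/t)$. Therefore
$$\int_0^{2t_0}|R|\lesssim t_0+t_0J(2t_0)\le t_0+\int_{t_0}^{2t_0}J .$$
Combine these bounds with (2) and Lemma 4. ∎

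### A.3 Proof of Theorem 3

Let $e_j:=\epsilon_{2K-1-j}$ in case (a) and $e_j:=\epsilon_{2K-j}$ in case (b). Put $s_j:=[e_j]_{d_j}$, except that in case (a) we put $s_j:=1$ if $\eta\le C_*\epsilon_{2K-j}$. The constant $C_*$ and a constant $M\ge2$ are fixed in Step 1. With
$$t_0:=\epsilon_K^{1/(K-1)}+\sum_{j=1}^{K-1}\phi_js_j,$$
it suffices to show $|H(\theta)-H(\theta')|\lesssim t_0+\Omega_0$. We may assume $t_0\le1/2$, since the entropy is at most $\log K$. The functions
$$\Phi_1(t):=\frac{\eta s_1^2}{t(t+s_1)},\qquad \Phi_j(t):=\eta(s_j/t)^j\quad(j\ge2)$$
satisfy $\int_{t_0}^1\Phi_j\lesssim\phi_js_j\le t_0$, because $t_0\ge\eta^{1/j}s_j$.

Let $p$ be the least $j\in\{1,\dots,K-1\}$ with $l_{j+1}>M\max\{l_j,s_j\}$, and let $p=K$ if there is none. The gaps below $l_p$ contribute to $E_{\mathcal S}$ at most
$$U_{\mathcal S}:=\Pi_{\mathcal S}(l_p)\sum_{i<p}|g_i||\Gamma_i|\le K\eta\,l_p\Pi_{\mathcal S}(l_p).$$
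We will choose $\mathcal S\subseteq\{p,\dots,K-1\}$ with $E_{\mathcal S}\lesssim e+U_{\mathcal S}$ for a suitable number $e$, and then bound both parts of the integral in Lemma 5.

If $p=K$, take $\mathcal S=\emptyset$ and $e=\epsilon_K$. Since $(t+l_1)\Pi_\emptyset(t)\gtrsim t^{K-1}$, the part $e$ contributes $O(\epsilon_Kt_0^{2-K})=O(t_0)$, and only Step 4 remains.

For Steps 1–3, let $p<K$ and $z:=l_{p+1}$. Then $s_p<z\le1$, so $e_p=\eta s_p^{d_p}$.

*Step 1: the last large jump.* Let $k\ge p$ be the largest index below $K$ with $l_{k+1}>Ml_k$. Then $l_{k+1}\ge c_M:=M^{-K}/(2K)$. Apply (4) with $\mathcal S_1:=\{p,\dots,K-1\}$:
$$|g_k|\,l_{k+1}\Pi_{\mathcal S_1}(l_{k+1})\le C_0(\epsilon_{2K-p}+U_{\mathcal S_1}).$$
In case (b), take $M=2$. The display then gives
$$|g_k|\lesssim e_p+U_{\mathcal S_1}.\tag{6}$$
In case (a), use $l_p<l_{k+1}/M$ to obtain
$$|g_k|\le C_0c_M^{-2K}\epsilon_{2K-p}+C_0K\eta/M .$$
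Choose $M:=\max\{2,3C_0K/\sigma\}$ and then $C_*:=3C_0c_M^{-2K}/\sigma$. Since $s_p<1$, we have $\eta>C_*\epsilon_{2K-p}$, and so $|g_k|<\sigma\eta$. Separation forces $g_k=0$, and (6) holds again.

*Step 2: the choice of $\mathcal S$.* Let $\mathcal S_2:=\mathcal S_1\setminus\{k\}$ and $\mathcal S:=\mathcal S_2\setminus\{p\}$. All nodes lie in $[0,1]$, so $U_{\mathcal S_1}\le2U_{\mathcal S_2}\le4U_{\mathcal S}$. Since $\epsilon_{K+|\mathcal S_2|}=\epsilon_{2K-1-p}\le e_p$, (6) gives
$$E_{\mathcal S_2}\lesssim e_p+U_{\mathcal S_2}.$$
If $k=p$, then $\mathcal S=\mathcal S_2$. If $k>p$, then $\Pi_{\mathcal S_2}(x)=(x+r_p)\Pi_{\mathcal S}(x)$ with $r_p\le z$. In that case (4) for $\mathcal S_2$ and $i=p$ gives
$$|g_p|\,z^2\,\Pi_{\mathcal S}(z)\lesssim e_p+zU_{\mathcal S}.$$
So gap $p$ adds $O(e_p/z+U_{\mathcal S})$ to $E_{\mathcal S}$, and (6) controls gap $k$. In both situations, $E_{\mathcal S}\lesssim e+U_{\mathcal S}$ with $e:=e_p/z$.

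*Step 3: the part $e$.* Let $t\le1$. If $k=p$, then $z\gtrsim1$ and $(t+l_1)\Pi_{\mathcal S}(t)\gtrsim t^p$. The integrand is then $O(\eta s_p^{d_p}/t^p)=O(\Phi_p(t))$, because $d_p\ge\max\{p,2\}$.

If $k>p$, then besides $l_2,\dots,l_p$ and $l_K$ there are $2K-2p-3\ge1$ nodes, each at least $z$. Therefore
$$\frac{e}{(t+l_1)\Pi_{\mathcal S}(t)}\lesssim\eta\Big(\frac{s_p}t\Big)^p\,\frac{s_p}z\Big(\frac{s_p}{t+z}\Big)^{2K-2p-3}\le\Phi_p(t).$$
Either way the contribution is $O(t_0)$.

*Step 4: the part $U_{\mathcal S}$.* Assume $l_p>0$, since otherwise $U_{\mathcal S}=0$. Each node $\tau$ contributes the factor $(l_p+\tau)/(t+\tau)$ to $\Pi_{\mathcal S}(l_p)/\Pi_{\mathcal S}(t)$. This factor is at most $2l_p/t$ if $\tau\le l_p$, and it is $O(\tau/(t+\tau))$ if $\tau\gtrsim l_p$.

Suppose first that $l_{j+1}>Ml_j$ for some $1\le j<p$, and take the largest such $j$. By the minimality of $p$, $l_p\asymp l_{j+1}\le Ms_j$. Every node other than $l_2,\dots,l_j$ is at least $l_{j+1}$, and $l_p$ is one of them. Hence
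$$\frac{U_{\mathcal S}}{(t+l_1)\Pi_{\mathcal S}(t)}\lesssim\eta\Big(\frac{l_p}t\Big)^j\frac{l_p}{t+l_p}\lesssim\Phi_j(t).$$

Otherwise $l_1\asymp l_p$, and the same ratio is at most a constant times
$$\frac{\sum_{i<p}|g_i||\Gamma_i|}{t+l_1}\cdot\frac{l_2}{t+l_2}.$$
If $p\ge2$, then $l_2\asymp l_1$ and the integral is $O(\sum_i|g_i||\Gamma_i|)$. If $p=1$, the expression is at most $\chi(t)$, since $y/(1+y)\le\log(1+y)$. In both cases Lemma 4 bounds the integral by $O(\Omega_0)$. Lemma 5 completes the proof. ∎

## B The Moment Statistics

*Proof of Lemma 1.* Fix $v$. Use the first $n_1=\lfloor n/2\rfloor$ answers as centers and the other $n_2$ as leaves. For a center $i$, let $Y_i$ be the average of $\prod_{j\in J}(A_{ij}-q)/\Delta$ over the $(v-1)$-subsets $J$ of leaves.

Condition on the meanings of the leaves, and let $k_c$ of them equal $c$. The $Y_i$ are then i.i.d. with mean
$$\mu_v=\sum_c\theta_cw_c^{v-1}\binom{k_c}{v-1}\Big/\binom{n_2}{v-1}\in[0,1].$$
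We have $|\mu_v-S_v|\lesssim\max_c|k_c/n_2-\theta_c|+1/n$. By Hoeffding's inequality this error is sub-Gaussian on the scale $n^{-1/2}\le N_v^{-1/2}$.

A fraction $O(n^{-k})$ of the pairs of subsets share exactly $k$ leaves. For such a pair, the product of the two terms has conditional mean at most $\Delta^{-2k}$. So the conditional variance of $Y_i$ is $O(\delta^{1-v})$.

For $1\le\ell\le n_1$, let $\widehat\mu_\ell$ be a median of the means of $\ell$ disjoint blocks of $\lfloor n_1/\ell\rfloor$ of the $Y_i$. Choose $C_1=C_1(K)\ge2$ so that, by Chebyshev's inequality, a block mean misses $\mu_v$ by more than $C_1\sqrt{\ell/N_v}$ with probability at most $1/4$. By Hoeffding's inequality, the interval $\mathcal I_\ell:=\widehat\mu_\ell\pm C_1\sqrt{\ell/N_v}$ misses $\mu_v$ with probability at most $e^{-\ell/8}$.

Take the least $\ell$ for which $\bigcap_{\ell'\ge\ell}\mathcal I_{\ell'}$ is nonempty, and let $\widehat S_v$ be the midpoint of this intersection, clipped to $[0,1]$. For any $\ell\le n_1$, all the intervals with $\ell'\ge\ell$ contain $\mu_v$ with probability $1-O(e^{-\ell/8})$. On that event, $|\widehat S_v-\mu_v|\le2C_1\sqrt{\ell/N_v}$. For $\ell>n_1$ this bound holds trivially, since $N_v\le n$. A union bound over $v$ finishes the proof. ∎

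## C The Testing Bound

*Proof of Lemma 2.* For a random vector $Y$, write $D(Y)$ for the Kullback–Leibler divergence between its laws under the two parameters. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-D(A)}$ (Tsybakov, 2009, Ch. 2). So one of the two risks is at least $\omega^2e^{-D(A)}/(16L^2)$. It remains to show $D(A)\le C(N_V\epsilon^2+1)$.

*Reduction to a sparse graph.* Take $c_1$ small enough that $\Delta\le q_0/4$ and $\rho:=18\Delta^2/q_0\le1$. Generate the verdicts in two stages. For each pair $e$, first draw $B_e\sim\mathrm{Bern}((1+g_e)/3)$, and then $A_e\sim\mathrm{Bern}(q-\Delta+3\Delta B_e)$.

Let $\mathrm{kl}$ denote the binary divergence. Its $\chi^2$ upper bound and Pinsker's inequality give, for $r,r'\in[0,1]$,
$$\mathrm{kl}(q-\Delta+3\Delta r\,\|\,q-\Delta+3\Delta r')\le\frac{36\Delta^2}{q_0}(r-r')^2\le\rho\,\mathrm{kl}(r\|r').$$
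If $Y$ consists of variables attached to pairs other than $e$, the chain rule therefore yields
$$D(Y,A_e)\le(1-\rho)D(Y)+\rho D(Y,B_e).$$
Applying this to one pair at a time gives $D(A)\le\mathbb E\,D(B_{\mathcal E})$, where $\mathcal E$ is an Erdős–Rényi graph on $[n]$ with edge probability $\rho$. Under both parameters, the $B$-variables of different components of $\mathcal E$ are independent. So $D(B_{\mathcal E})$ is a sum over components.

*Tree components.* On a tree with $v$ vertices, an outcome has probability $3^{1-v}$ times the mean of a product of factors $1+g_e$ and $2-g_e$. Expanding gives a combination of means of subforests whose coefficients have absolute sum at most one. Each such mean is a product of at most $v$ moments $S_{v'}\in[0,1]$ with $v'\le v$.

The two laws therefore agree if $v<V$, and otherwise they differ by at most $vL^v\epsilon$ at each outcome. There are $2^{v-1}$ outcomes, each of probability at least $3^{1-v}$, so the divergence is at most $6^{v-1}v^2L^{2v}\epsilon^2$. The expected number of such components is at most $\binom nvv^{v-2}\rho^{v-1}\le e^vv^{-2}n(n\rho)^{v-1}$.

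*Other components.* A component on $v\ge3$ vertices that is not a tree contains a spanning tree and one more edge. The expected number of these is at most $\binom nvv^{v-2}\binom v2\rho^v\le(en\rho)^v$. Each has divergence at most $\binom v2\log2\le v^2$.

Altogether,
$$D(A)\le eL^2n\epsilon^2\sum_{v\ge V}(6eL^2n\rho)^{v-1}+\sum_{v\ge3}v^2(en\rho)^v .$$
Since $n\rho=18\delta/q_0$, this is at most $C(N_V\epsilon^2+1)$ for small $c_1$. ∎

## D The Least-Favorable Pairs

This appendix proves Proposition 1. Write $p_v(x):=\sum_ix_i^v$. Parameters range over compact sets, so each use of the implicit function theorem is uniform in the profile.

### D.1 Rare Meanings

**Lemma 6.** For $j\ge1$ and $D>0$ there are $x,y^0\in(0,\infty)^j$, each with distinct coordinates, such that $p_v(y^0)=p_v(x)$ for $v<j$ and $p_j(y^0)=p_j(x)+D$. If $j\ge2$, then $\sum_ih(y_i^0)\ne\sum_ih(x_i)$.

*Proof.* Let $x=T(1,\dots,j)$, and define $y^0$ by
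$$\prod_i(z+y_i^0)=\prod_i(z+x_i)+(-1)^{j-1}D/j .$$
After rescaling $z$ by $T$, this is a small perturbation of a polynomial with simple negative roots. So for large $T$ the $y^0_i$ are positive and distinct. Newton's identities give the power sums. For $j\ge2$, the computation behind (2) with unit masses gives
$$\sum_ih(y_i^0)-\sum_ih(x_i)=\int_0^\infty\log\frac{\prod_i(z+y_i^0)}{\prod_i(z+x_i)}\,dz,$$
and the integrand has a constant nonzero sign. ∎

*Pair P1.* Let $j=K-1$ and $D=1$. In the first parameter, place meanings $1,\dots,j$ at $sx$, and place meaning $K$ at the location $z$ that makes $S_1=1$. In the second, use the locations $sy$ and $z-s^j/j$.

For $v\le j$, the function $(S'_v-S_v)/s^v$ is smooth in $(s,a,y)$. At $s=0$ and $a=\mathbf 1$ it equals $p_v(y)-p_v(x)-\mathbf 1\{v=j\}$. These $j$ functions vanish at $y^0$, where their Jacobian in $y$ is a nonsingular Vandermonde matrix up to row factors. So for small $s$ and $\eta$ they have a common zero $y$ close to $y^0$.

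For $v\ge K$, $|S_v'-S_v|\le L^vs^j$. The equation for $v=1$ gives $\sum_ia_i(y_i-x_i)=O(s^{j-1})$. The entropy difference is thus $s\sum_i(h(a_iy_i)-h(a_ix_i))+O(s^j\log(1/s))$, which has order $s$.

### D.2 The Exchange

Fix $j,k\ge1$, and let $d:=j+2k$ and $t:=\eta^{1/j}$. Consider $j+k$ meanings with masses $a_c=1+t^jf_c$, where $f_c\in[0,1]$, $f_1=0$ and $f_{j+k}=1$. With $\xi_k:=1$, define the location vector
$$u:=(tx_1,\dots,tx_j,\ \xi_1,\dots,\xi_k).$$
Let $u'$ be the vector $(ty_1,\dots,ty_j,\ \xi_1+\eta\lambda_1,\dots,\xi_k+\eta\lambda_k)$ *with its first and last entries exchanged*. The vector $x$ is fixed below. The $d-1$ unknowns are $\mathbf z:=(y,\xi_1,\dots,\xi_{k-1},\lambda)$. Put
$$D_v:=\sum_ca_c(u_c'^{\,v}-u_c^v),\qquad F_v:=D_v/t^{\min\{v,j\}}.$$
Each $F_v$ is a polynomial in $(t,f,\mathbf z)$. At $t=0$ it does not depend on $f$ and equals
$$F_v=\mathbf 1\{v\le j\}\big(p_v(y)-p_v(x)\big)+\mathbf 1\{v\ge j\}\Big(v\sum_{l=1}^k\lambda_l\xi_l^{v-1}-1\Big).\tag{7}$$
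The term $-1$ records that the mass at location $1$ falls from $1+\eta$ to $1$.

**Lemma 7.** There are $x$ and $\mathbf z^0$, with positive entries and with $\xi_1<\dots<\xi_{k-1}<1$, such that the following hold.

(i) At $t=0$, the map $\mathbf z\mapsto(F_1,\dots,F_{d-1})$ vanishes at $\mathbf z^0$ and has a nonsingular Jacobian there.

(ii) For $\mathbf z$ close to $\mathbf z^0$ and small $t$, $|D_v|\le C^v\eta$ for all $v\ge j$. If also $D_1=O(\eta)$, then $\mathcal H:=\sum_c(h(a_cu'_c)-h(a_cu_c))$ satisfies $|\mathcal H|\gtrsim\phi_j$.

*Proof.* (i) The Gauss–Radau rule for the weight $z^j$ on $[0,1]$ has nodes $0<\xi_1<\dots<\xi_k=1$ and positive weights $\omega_l$, and it is exact for polynomials of degree at most $2k-2$ (Gautschi, 2004, Sec. 1.4). Put $\lambda_l:=\omega_l/\xi_l^j$. Then (7) vanishes for $j<v<d$.

Let $Q(z):=(1-z)\prod_{l<k}(1-z/\xi_l)^2$. Applying the rule to the polynomial $(1-Q(z))/z$ gives
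$$D:=1-j\sum_l\lambda_l\xi_l^{j-1}=j\int_0^1z^{j-1}Q(z)\,dz>0 .$$
Take $x$ and $y^0$ from Lemma 6 for this $D$. Then (7) also vanishes for $v\le j$.

The Jacobian is block triangular. The equations with $v\le j$ give a Vandermonde block in $y$. The others do not involve $y$. In the coordinates $(\xi_l,\omega_l)$ they give, up to nonzero row and column factors, the confluent Vandermonde matrix with double nodes $\xi_1,\dots,\xi_{k-1}$ and the simple node $1$. Both blocks are nonsingular.

(ii) The $j$ locations near zero contribute $O((Ct)^v)$ to $D_v$. At each other position, the location and the mass change by $O(\eta)$. This proves the bound on $D_v$, and shows that the other positions contribute $O(\eta)$ to $\mathcal H$.

Let $\tilde a$ be $(a_1,\dots,a_j)$ with $a_1$ replaced by $1+\eta$. Then
$$\mathcal H=h(t)\sum_{i\le j}(\tilde a_iy_i-a_ix_i)+t\sum_{i\le j}\big(h(\tilde a_iy_i)-h(a_ix_i)\big)+O(\eta).$$
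If $j=1$, the first sum is close to $D>0$, so $\mathcal H\asymp\eta\log(1/\eta)$. If $j\ge2$, then $t$ times the first sum equals $D_1+O(\eta)=O(\eta)$. The first term is therefore $O(\eta\log(1/t))=o(t)$, and the second has order $t$ by Lemma 6. ∎

By the implicit function theorem, for small $\eta$ there is $\mathbf z=\mathbf z^0+O(t)$ with $D_1=\dots=D_{d-1}=0$. Pairs P2 and P4 use this solution.

*Pair P2.* Take $k=K-j$, so that $d=2K-j$. Divide all locations by $T:=\sum_ca_cu_c=\sum_ca_cu'_c\in[1,4K]$. The moments then differ by $D_v/T^v$ and the entropies by $\mathcal H/T$.

*Pair P4.* Take $j=1$ and $k=K-1$, so that $d=m$. Use the locations $\mu+su_c$ and $\mu+su'_c$, where $\mu\asymp1$ is chosen to make $S_1=1$. Then
$$S_v'-S_v=\sum_{i\ge m}\binom vi\mu^{v-i}s^iD_i ,$$
which gives the moment conditions. Write the entropy as
$$\sum_ca_ch(\mu+su_c)-\sum_c(\mu+su_c)\,a_c\log a_c .$$
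Expanding $h$ about $\mu$ shows that the first sum changes by $O(\eta s^m)$. In the second sum, meaning $1$ has $a_1\log a_1=0$. Meaning $K$ has $a_K\log a_K=\eta+O(\eta^2)$ and $u_K-u'_K=1+O(\eta)$. Every other meaning has $a_c\log a_c=O(\eta)$ and $u_c-u_c'=O(\eta)$. The entropy gap is therefore $\eta s(1+O(\eta+s))$.

### D.3 Adding a Dominant Meaning

*Pairs P3 and P5.* Take $k=K-1-j$, so that $d=d_j\ge3$. Apply the exchange to $K-1$ meanings that include one of mass $1$ and one of mass $1+\eta$, and multiply their locations by $s$. Label the remaining meaning $K$.

In the first parameter, meaning $K$ has mass $a_K$ and location $z:=(1-s\sum_{c<K}a_cu_c)/a_K$. In the second, it has mass $a_K+\eta s^d\zeta_0$ and location $z+\eta s^d\zeta_1$. Then
$$S'_v-S_v=s^vD_v+\eta s^dT_v,$$
where $T_v$ is smooth in all variables and equals $\zeta_0+v\zeta_1$ at $s=t=0$. The functions $(S_v'-S_v)/(s^{\min\{v,d\}}t^{\min\{v,j\}})$ are also smooth. At $s=t=0$ they equal
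$$F_v\ \ (v<d),\qquad F_d+\zeta_0+d\zeta_1\ \ (v=d),\qquad \zeta_0+(d+1)\zeta_1\ \ (v=d+1).$$

For P3, fix $\zeta_0=0$ and solve the first $d$ equations for $(\mathbf z,\zeta_1)$. For P5, take $a_K=1+\eta/2$ and solve all $d+1$ equations for $(\mathbf z,\zeta_0,\zeta_1)$. By Lemma 7(i), both systems have a zero at $s=t=0$ with a block triangular, nonsingular Jacobian. So for small $s$ and $t$ they have bounded solutions with $\mathbf z$ close to $\mathbf z^0$. In P5 the new mass stays in $[1,1+\eta]$ for small $s$.

The moments agree below order $d+1=2K-1-j$ in P3 and below order $d+2=2K-j$ in P5. All moment differences are at most $L^v\eta s^d$. The equation for $v=1$ gives $D_1=O(\eta s^{d-1})$. The entropy difference is therefore
$$s\mathcal H+h(s)D_1+O(\eta s^d)=s\mathcal H+O(\eta s).$$
Since $\eta=o(\phi_j)$, Lemma 7(ii) shows that its size is at least a constant times $s\phi_j$.

### D.4 Free Masses Near the Center

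Let $\bar a:=1+\eta/2$ and $\mu:=1/(K\bar a)$.

*Pair P7.* Place every meaning at $\mu$, with masses $a=\bar a\mathbf 1$ or $a'=a+\frac\eta2(1,-1,0,\dots,0)$. In both cases $S_v=\mu^{v-1}$ for all $v$. The first distribution is uniform, and Pinsker's inequality gives $H(\theta)-H(\theta')\ge\mu^2\eta^2/2$.

*Pair P6.* Let $x^0_c:=c-(K+1)/2$ and $\theta^0_c:=\bar a(\mu+sx_c^0)$. The map $(\theta,x)\mapsto(\sum_c\theta_cx_c^i)_{0\le i\le m}$ has a nonsingular confluent Vandermonde Jacobian at $(\mathbf 1/K,x^0)$. So for small $s$ there is a curve $(\theta(\zeta),x(\zeta))$ starting at $(\theta^0,x^0)$ along which the moments of order below $m$ are constant and that of order $m$ increases at unit speed. It is defined on an interval not depending on $(s,\eta)$, and its first two derivatives are uniformly bounded.

Give meaning $c$ the location $\mu+sx_c(\zeta)$. Its mass is then $\bar a+O(\zeta)$. Compare $\zeta=0$ with $\zeta=c_2\eta$, for a small constant $c_2$. Both profiles lie in $\mathcal A_\eta$. Since $S_v=\sum_c\theta_c(\mu+sx_c)^{v-1}$, the moments agree for $v<2K$ and differ by at most $L^v\eta s^m$.

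Dots denote derivatives at $\zeta=0$. Differentiating the mean of the monic polynomial $(x-x_c^0)\prod_{c'\ne c}(x-x_{c'}^0)^2$, which has degree $m$, gives $\theta_c^0\dot x_c=\prod_{c'\ne c}(x^0_c-x^0_{c'})^{-2}$. The first moment is constant, so
$$-\sum_c\dot\theta_cx_c^0=\sum_c\theta^0_c\dot x_c=:\Gamma>0,$$
and $\Gamma$ depends only on $K$. Using $\sum_c\dot\theta_c=0$ and $\log\theta^0_c=-\log K+K\bar asx_c^0+O(s^2)$, we obtain
$$H(\theta(\zeta))-H(\theta^0)=\zeta sK\bar a\,(\Gamma+O(s))+O(\zeta^2).$$
For $s\ge\eta$ and small $c_2$, this has order $\eta s$. This completes the proof of Proposition 1. ∎

## E Proofs of the Corollaries

Put $x:=2\alpha$. Up to a logarithm when $j=1$, the term $\phi_j^2\psi_{d_j}(\eta^2N_v)$ has decay exponent $x/j+(\kappa_v-x)_+/d_j$. The term $\eta^2\psi_m(\eta^2N_v)$ has exponent $x+(\kappa_v-x)_+/m$. The $j$-th exponential term has order $\phi_j^2$ if $x\ge\kappa_{2K-j}$, and otherwise decays faster than any power of $n$. Table 1 follows by taking the smallest exponent, with $(\kappa_3,\kappa_4,\kappa_5,\kappa_6)=(0.6,0.4,0.2,0)$.

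*Corollary 1.* The inequality $\kappa_\circ<\kappa_{K+1}$ is equivalent to $2\beta-1<1/(2K-2)$, which is the assumed upper bound on $\beta$. Apart from the homogeneous term and the terms with $j=K-1$, every term is $O(\eta^{2/(K-2)}\log^2n)$. For $x>\kappa_\circ$ this is $o(N_K^{-1/(K-1)})$.

With a known profile, what remains is $N_K^{-1/(K-1)}+\eta^{2/(K-1)}e^{-\Theta(\eta^2N_{K+1})}$. With an unknown profile, it is $N_K^{-1/(K-1)}+\min\{\eta^2,1/N_{K+1}\}^{1/(K-1)}$. ∎

*Corollary 2.* At $x=\kappa_{2K-j}$, the $j$-th exponential term has exponent $x/j$. For $x<\kappa_{2K-j}$, the exponential terms with index $i\ge j$ are negligible. The other terms with index $i\ge j$, and the homogeneous term, have exponent at least $(2\beta-1)/(2K)$. All remaining terms have exponent at least $x/(j-1)$. As $x\uparrow\kappa_{2K-j}$, both bounds have limits larger than $\kappa_{2K-j}/j$. ∎

*Corollary 3.* Now $N_v\asymp n$ for all $v\le2K$, with constants depending on $\delta$, and each exponential term is dominated by its neighbor in $\Psi$. If $x\ge1$, every term is $O(n^{-1/(K-1)})$. Let $x<1$.

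The exponent $x/j+(1-x)/(2K-2-j)$ is strictly convex in $j$ and equals $1/(K-1)$ at $j=K-1$. It is at least $1/(K-1)$ for all $j\le K-2$ exactly when this holds at $j=K-2$, that is, when $x\ge(K-2)/(2K-2)$. The exponent $x+(1-x)/m$ is at least $1/(K-1)$ exactly when $x\ge K/(2(K-1)^2)$.

The larger of these two thresholds is $2\alpha_K$. For $x\ge2\alpha_K$, the floor $\eta^4$ is $O(n^{-1/(K-1)})$. The exponent for $j=1$ is then strictly larger than $1/(K-1)$, so its logarithm has no effect. ∎
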